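\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\operatorname{pa}}

\title{No Constant-Factor Core Guarantee for Public Goods\\ in Bayesian Equilibrium without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dividing a budget among $m$ public items on behalf of $n$ strategic agents with linear utilities, without payments or exclusion.
Differentially private mechanisms approach the core when agents report honestly, and they make the gain from a lie vanish as $n$ grows.
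However, the influence of an honest report vanishes too, so these guarantees do not say what happens when agents best respond.
We show that in this case no mechanism can guarantee any constant approximation to the core.
For every sufficiently large $m$, we construct a common prior with correlated types such that, for all $n\ge m^2$, in every Bayes--Nash equilibrium of every mechanism, the outcome is in the $\rho$-approximate core with probability $O(\rho\log\log m/\log m)$.
The mechanism may be randomized, interactive, and tailored to the prior.
On this prior, a fixed allocation that ignores the agents is optimal up to a constant factor.
A second prior shows that factors below $2-O(m^{-1/8})$ cannot be attained with high probability even if agents overlook gains of $1/(m^3n)$.
The order $1/n$ is sharp: on any fixed finite set of preferences, an asymptotic core solution is attainable once agents overlook gains of $\omega(1/n)$.
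\end{abstract}

\section{Introduction}\label{sec:intro}

When a city divides its budget among projects, every resident can use whatever is funded, whether or not she voted for it.
The standard fairness requirement for such a division is the \emph{core}: no group of agents should be able to do better with its proportional share of the budget~\cite{foley,fgm,fms}.
For linear utilities, maximizing Nash welfare produces a core solution~\cite{fgm}.
The difficulty is that utilities are private.
An agent who expects others to pay for a popular project can hide her interest in it and claim a share for something else.

One response to this \emph{free riding} relies on the size of the electorate.
Fain, Goel, and Munagala~\cite{fgm} use differential privacy~\cite{mt} to limit what any one agent can gain by lying.
Kananian, Sujanani, and Zahedi~\cite{ksz} develop this approach into the mechanism PPGA.
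For $m=o(\sqrt n)$, they show that the gain from lying tends to zero and that honest reports lead to an \emph{asymptotic core} solution with high probability.
That is, the error in the core conditions also tends to zero.

The purpose of a truthfulness guarantee is to justify the assumption that reports are honest.
A small gain does this only if agents disregard it.
As Nissim, Smorodinsky, and Tennenholtz~\cite{nst} point out, differential privacy makes \emph{every} report almost optimal.
An agent who cares enough about her small influence to vote may also care enough to use it well, and $n$ small lies can change the entire allocation.
This leads to the following question.
\begin{quote}
\emph{In a large electorate, does any mechanism produce a nearly fair allocation when the agents best respond?}
\end{quote}

There are reasons to expect a positive answer.
The familiar impossibility theorems for this setting concern dominant strategies~\cite{gibbard,hylland,bbps}, and Bayes--Nash equilibrium asks for much less.
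If types are independent, the designer can predict the composition of a large electorate from the prior.
If they are correlated, the designer can check each report against the others, which in other settings removes incentive problems almost entirely~\cite{cm,mp02,pesendorfer}.

\subsection{Our Contributions}

We show that the answer is negative and that the loss in fairness is unbounded.
Throughout, utilities are linear, there are no payments, and nobody can be excluded from a funded item.

Our main result is Theorem~\ref{thm:main}.
For every sufficiently large $m$, it gives a population of agents with correlated types that has the following property.
For every electorate size $n\ge m^2$, every mechanism, and every Bayes--Nash equilibrium,
\[
 \PP\bigl[\text{the outcome is in the $\rho$-approximate core}\bigr]=O\!\left(\rho\,\frac{\log\log m}{\log m}\right).
\]
This holds even if an additive error of $m^{-2}$ is also allowed.
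The designer may know the prior, run any number of rounds, discard budget, and select the equilibrium.
The theorem applies to PPGA and to every possible replacement for it.
It is consistent with the fairness guarantee of~\cite{ksz}, which concerns honest reports.
To our knowledge, it is the first superconstant lower bound on core approximation that covers all Bayesian mechanisms for this problem.
For comparison, honest \emph{rankings} suffice for a factor of $O(\log m)$~\cite{ekps}.
In the worst case, strategic behavior therefore costs at least as much as losing all cardinal information, up to a factor of $O(\log\log m)$.

Theorem~\ref{thm:main} assumes that agents respond to very small gains.
Our second result, Theorem~\ref{thm:two}, allows them to overlook gains of $1/(m^3n)$.
For large $m$ and $n\ge m^2$, it bounds the probability above by $\rho/2+O(m^{-1/8})$, using a prior under which types are i.i.d.\ given a hidden state.
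For that prior, no mechanism finds an asymptotic core solution much more than half of the time.

The proofs combine two ideas, described in Section~\ref{sec:construction}.
The first is an information structure under which the incentive constraints of a whole district add up to the constraint of a single agent.
This defeats cross-checking and lets us apply a free-riding argument in the spirit of Rob~\cite{rob} and Mailath and Postlewaite~\cite{mp90}, with local spending in the role of money.
The second is a recursion that makes the resulting losses accumulate over the levels of a tree.

In Section~\ref{sec:tight}, we show that a fixed allocation matches Theorem~\ref{thm:main} on its population up to a constant factor.
We also give a mechanism for finite sets of preferences.
It shows that the order $1/n$ in Theorem~\ref{thm:two} is sharp and that no conditionally i.i.d.\ prior with finitely many states could prove that theorem.

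Both lower bounds are worst-case statements about priors, and both are asymptotic in $m$ with large constants.
We do not determine the best factor attainable for all priors.
The best upper bound that we know is $O(\sqrt{m\log m})$~\cite{ekps}.

\section{Preliminaries}\label{sec:prelim}

This section defines the allocation problem and the equilibrium concept, and then introduces our main tool.
Appendix~\ref{app:notation} lists the notation.

\subsection{Problem Formulation}

There are $n$ agents, $m$ divisible public items, and a unit budget.
The feasible allocations are
\[
 \mathcal Z=\{z\in\RR^m_{\ge0}:\|z\|_1\le1\}.
\]
For a set $S$ of items, write $z(S)=\sum_{j\in S}z_j$.
Agent $i$ has utility $U_i(z)=u_i^Tz$, where $u_i\in[0,1]^m$.
This is the linear case of the model in~\cite{ksz}, with every item large enough to absorb the whole budget.

\begin{definition}[Approximate core]
For $\rho\ge1$ and $\delta\ge0$, an allocation $z$ is in the $(\rho,\delta)$-core unless some nonempty set $A$ of agents and some $z'\in\mathcal Z$ satisfy $(|A|/n)U_i(z')\ge\rho U_i(z)+\delta$ for all $i\in A$, strictly for at least one $i$.
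\end{definition}

In the notation of~\cite{ksz}, this is a $(\rho-1,\delta)$-core outcome.
An asymptotic core solution has $\rho\to1$ and $\delta\to0$ as $n\to\infty$.
Our lower bounds use only objections that fund a single item.
If $z$ is in the $(\rho,\delta)$-core, then for every nonempty $A$ and every item $j$,
\begin{equation}\label{eq:claim}
 \frac{|A|}{n}\,u_{ij}\le\rho\,U_i(z)+\delta\qquad\text{for some }i\in A.
\end{equation}
Our upper bounds use a standard sufficient condition~\cite{fgm,ekps}.
An allocation $z$ with all $U_i(z)>0$ is in the $(\rho,0)$-core if
\begin{equation}\label{eq:pf}
 \frac1n\sum_i\frac{u_{ij}}{U_i(z)}\le\rho\qquad\text{for every item }j.
\end{equation}
Indeed, a blocking pair $(A,z')$ would give $\sum_{i\in A}U_i(z')/U_i(z)>\rho n$, which \eqref{eq:pf} excludes.

\subsection{Mechanisms and Equilibria}

A \emph{population} consists of a random hidden state and an infinite sequence of agents.
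Agent $i$ privately observes a type $t_i$ from a finite set $\mathcal T_i$, and this type determines $u_i$.
Types are independent given the state, and their joint distribution is commonly known.
The population is \emph{symmetric} if all agents have the same types, with the same conditional distribution.
The electorate of size $n$ consists of the first $n$ agents.

A \emph{mechanism} gives each agent a set of actions that does not depend on her type, and it maps each action profile to a distribution over $\mathcal Z$.
It may depend on $n$ and on the prior.
Interactive and mediated protocols are included by taking an action to be a complete plan of play.
A \emph{strategy} maps each type of an agent to a distribution over her actions.

\begin{definition}[Equilibrium]
A strategy profile is an $\epsilon$-equilibrium if no agent can raise her ex ante expected utility by more than $\epsilon$ by changing her strategy.
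A $0$-equilibrium is a Bayes--Nash equilibrium.
\end{definition}

For example, if a mechanism is $(\epsilon_1,\epsilon_2)$-truthful in the sense of~\cite{ksz}, then honest reporting is an $(\epsilon_1+\epsilon_2)$-equilibrium for every population.

Given an $\epsilon$-equilibrium, we write $z$ for the realized allocation and $x(t)$ for its expectation at the type profile $t$.
The core is always evaluated at the true utilities.
Given $t$, the allocation $z$ is independent of the state.
Agent $i$ can always behave as another of her types would.
Hence, by linearity, every map $\phi:\mathcal T_i\to\mathcal T_i$ satisfies
\begin{equation}\label{eq:ic}
 \EE\bigl[u_i^T\bigl(x(\phi(t_i),t_{-i})-x(t)\bigr)\bigr]\le\epsilon .
\end{equation}
This is the only incentive constraint that we use.

\subsection{Poisson Clocks}

Fix integers $T\ge1$ and $w\ge2$.
A \emph{$(T,w)$-clock} is a random variable $\tau\ge0$ with density
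\[
 p(\tau)=\frac1Z\begin{cases}e^{\tau-T},&0\le\tau\le T,\\ e^{-(w-1)(\tau-T)},&\tau>T,\end{cases}
 \qquad Z=1-e^{-T}+\frac1{w-1}.
\]
The clock has \emph{expired} if $\tau>T$, and $B=\one[\tau>T]$ indicates this event.
Since $Z\ge1/2$, we have $p(\tau)\le2e^{-|\tau-T|}$.
Moreover, $p$ is continuous, and $p'=(1-wB)p$ for $\tau\ne T$.
Integrating this identity gives
\begin{equation}\label{eq:mean}
 0\le\EE[wB-1]=p(0)\le2e^{-T}.
\end{equation}

Agents observe a clock with noise.
Given $\tau$, an agent $i$ with positive integer \emph{rate} $\lambda_i$ independently draws a count $N_i\sim\mathrm{Poisson}(\lambda_i\tau)$.
She sees only the \emph{reading} $h_i=\min(N_i,\lambda_iT)$.
Let $b_i=\one[h_i=\lambda_iT]$.
We say that she \emph{misreads} the clock if $b_i\ne B$.

\begin{lemma}\label{lem:clock}
Let a finite set $I$ of agents observe a $(T,w)$-clock, with counts $N=(N_i)_{i\in I}$.
For a function $g:\ZZ_{\ge0}^I\to[0,1]$, let $\Delta_ig$ be the change in $g$ when $N_i$ increases by one.
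Then:
\begin{enumerate}
\item[(a)] $\EE[(wB-1)\,g(N)]\le\sum_{i\in I}\lambda_i\,\EE[\Delta_ig(N)]+2e^{-T}$;
\item[(b)] $\lambda_i\,\bigl|\EE[\Delta_ig(N)]\bigr|\le5\sqrt{\lambda_i}$ for every $i\in I$;
\item[(c)] $\PP[b_i\ne B]\le8\sqrt{T/\lambda_i}$ for every $i\in I$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:clock}.
To interpret (a), let $g$ be a utility that the agents in $I$ share.
Suppose that none of them gains by overstating her count by one.
Since $\PP[B=1]\approx1/w$, part (a) says that $\EE[g\mid B=1]$ is at most about $\EE[g]$.
The group as a whole must do as well on average as it does when its clock has expired, however large it is.

\section{Construction}\label{sec:construction}

We build two populations.
The first has one layer of districts below a common item.
The second repeats this pattern along a tree.
In both, any items that we do not mention have value zero for everyone.

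\subsection{Districts with a Common Item}\label{sec:flat}

Let $w=\lfloor(m-1)^{1/8}\rfloor$, and set
\[
 q=w^8,\qquad s=w^{-6},\qquad T=w,\qquad\lambda=w^{21}.
\]
There is a common item $0$, and there are $q$ districts.
District $j$ has a local item $j$ and an independent $(T,w)$-clock with expiry indicator $B_j$.
The clocks form the hidden state.

Each agent $i$ draws a uniformly random district $j$ and observes its clock at rate $\lambda$.
Her type is $(j,h_i)$, and her utility is
\[
 U_i(z)=\begin{cases}z_j+s\,z_0,&b_i=0,\\ z_j,&b_i=1.\end{cases}
\]
We call this the \emph{flat population}.
It is symmetric.

\subsection{A Tree of Districts}\label{sec:tree}

Let $L$ be a large integer, let $m\ge2L^{4L}$, and set
\[
 q=L^4,\qquad s=L^{-3},\qquad T=L^2.
\]
The items are the nodes of a complete $q$-ary tree of depth $L$, which has at most $2q^L\le m$ nodes.
Let $V_d$ be the set of nodes at depth $d$, so that $V_0$ contains only the root.
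Let $\pa(v)$ be the parent of $v$, and let $D_v$ consist of $v$ and all its descendants.
For every node $v$ other than the root, define the utility function
\[
 U^v(z)=z(D_v)+s\,z_{\pa(v)}.
\]
Every node $v$ at depth $1,\dots,L-1$ has an independent $(T,2)$-clock $\tau_v$ with expiry indicator $B_v$.
The clocks form the hidden state.

Algorithm~\ref{alg:type} generates the agents of the \emph{tree population}.
An agent lives at a random leaf and observes the clocks on the path to it.
Her \emph{home} is the first node on this path whose clock does not appear to her to have expired, or the leaf if there is no such node.
Her home determines her utility.
The population does not depend on $n$.

\begin{algorithm}[ht]
Draw a uniformly random leaf, and let $v_{i,d}\in V_d$ be the nodes on the path to it\;
\For{$d=1,\dots,L-1$}{
 $\lambda_{i,d}\gets(m^2+i)^{3(L-d)}$\;
 Draw $N_{i,d}\sim\mathrm{Poisson}(\lambda_{i,d}\,\tau_{v_{i,d}})$\;
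 $h_{i,d}\gets\min(N_{i,d},\lambda_{i,d}T)$ and $b_{i,d}\gets\one[h_{i,d}=\lambda_{i,d}T]$\;
}
$d^*\gets$ the least $d$ with $b_{i,d}=0$, or $L$ if there is none\;
Output the type $(v_{i,L},h_{i,1},\dots,h_{i,L-1})$, with home $v_{i,d^*}$ and utility $U_i=U^{v_{i,d^*}}$\;
\caption{The type of agent $i$ in the tree population}\label{alg:type}
\end{algorithm}

\subsection{Discussion}

We first explain informally why the flat population is hard.
An expired district wants only its local item, and the core entitles it to about $1/(\rho q)$.
A typical district has little influence on the common item.
By Lemma~\ref{lem:clock}(a), the districts must therefore receive about $1/(\rho q)$ each on average, whether or not they have expired.
This takes $1/\rho$ of the budget.
Most districts have not expired, however, and together they are entitled to about $1/\rho$ on the common item.
Hence $\rho$ must be at least about $2$.

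The total spending on these agents is thus twice their entitlement.
Now suppose that they start out valuing all of these items equally, and that they break into districts only when a further clock expires.
Lemma~\ref{lem:clock}(a) shows that they command the doubled amount even before they break up.
Using such groups as the districts of a larger instance triples the entitlement, and so on.
The tree population carries out $L-1$ steps of this recursion.

One obstacle remains.
The constraint for a clock at depth $d$ comes only from agents to whom all higher clocks appear to have expired.
When a higher clock is close to $T$, these agents form only part of the district, and the mechanism can check them against the rest.
This is why higher clocks are observed at much higher rates.
Such states are then too rare to matter.

\section{Analysis}\label{sec:analysis}

For the tree population, we first bound a weighted sum of expenditures using the incentive constraints.
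We then show that the core forces the same sum to be large.
The last subsection treats the flat population.

In Sections~\ref{sec:incentives} and~\ref{sec:core}, $L$ is larger than a suitable absolute constant, $m\ge2L^{4L}$, and $n\ge m^2$.
We fix a mechanism and an $n^{-3L}$-equilibrium for the tree population.

\subsection{Spending in Equilibrium}\label{sec:incentives}

Define weights on the nodes of depth at most $L-1$ by
\[
 \Pi_{\mathrm{root}}=1,\qquad\Pi_v=2B_v\,\Pi_{\pa(v)}.
\]
For $v\in V_d$, the weight $\Pi_v$ equals $2^d$ if all clocks on the path to $v$, including that of $v$, have expired.
Otherwise it is zero.

\begin{lemma}\label{lem:ic}
For every $1\le d\le L-1$,
\[
 \EE\Bigl[\sum_{v\in V_d}(\Pi_v-\Pi_{\pa(v)})\,U^v(z)\Bigr]\le\frac1L .
\]
\end{lemma}

\begin{proof}
Regard $g_v=U^v(x(t))\in[0,1]$ as a function of the agents' leaves and counts.
Let $\Delta_{i,d}\,g_v$ be its change when $N_{i,d}$ increases by one.
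For $v\in V_d$, let $I_v=\{i\le n:v_{i,d}=v\}$.
Let $\beta_i=\prod_{\ell=1}^{d-1}2b_{i,\ell}$.

Consider the following deviation by agent $i$.
If her home is at depth $d$, she acts as though $h_{i,d}$ were larger by one.
Otherwise she does not deviate.
In the first case, her utility is $U^{v_{i,d}}$ and she gains $\Delta_{i,d}\,g_{v_{i,d}}$.
If her home is above depth $d$, then $\beta_i=0$.
If it is below depth $d$, then $h_{i,d}$ is already at its maximum, so $\Delta_{i,d}\,g_{v_{i,d}}=0$.
Thus \eqref{eq:ic} gives $\EE[\beta_i\,\Delta_{i,d}\,g_{v_{i,d}}]\le2^{d-1}n^{-3L}$.
Multiplying by $\lambda_{i,d}\le(2n)^{3L-3}$ and summing over $i$, we obtain
\begin{equation}\label{eq:sumic}
 \EE\Bigl[\sum_{v\in V_d}\sum_{i\in I_v}\lambda_{i,d}\,\beta_i\,\Delta_{i,d}\,g_v\Bigr]\le\frac{2^{4L}}{n^2}.
\end{equation}

Next, fix $v\in V_d$.
Let $\EE_v$ denote expectation conditional on all leaves, all clocks except $\tau_v$, and all counts except $(N_{i,d})_{i\in I_v}$.
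Under this conditioning, $I_v$, $\Pi_{\pa(v)}$, and the $\beta_i$ are constants, and $\tau_v$ and $(N_{i,d})_{i\in I_v}$ are distributed as in Lemma~\ref{lem:clock}.
We have $\Pi_v-\Pi_{\pa(v)}=\Pi_{\pa(v)}(2B_v-1)$ and $0\le\Pi_{\pa(v)}\le2^{L-1}$.
Parts (a) and (b) of that lemma give, in turn,
\begin{align}
 \EE_v[(\Pi_v-\Pi_{\pa(v)})g_v]
 &\le\Pi_{\pa(v)}\sum_{i\in I_v}\lambda_{i,d}\,\EE_v[\Delta_{i,d}\,g_v]+2^Le^{-T}\notag\\
 &\le\sum_{i\in I_v}\lambda_{i,d}\,\EE_v[\beta_i\,\Delta_{i,d}\,g_v]
  +5\sum_{i\in I_v}\sqrt{\lambda_{i,d}}\,|\Pi_{\pa(v)}-\beta_i|+2^Le^{-T}.\label{eq:node}
\end{align}
Take expectations in \eqref{eq:node} and sum over $v\in V_d$.
The first term on the right is bounded by \eqref{eq:sumic}.
For $i\in I_v$, the difference $|\Pi_{\pa(v)}-\beta_i|$ is at most $2^L$, and it vanishes unless $i$ misreads a clock at some depth $\ell<d$.
By Lemma~\ref{lem:clock}(c), the second term contributes at most
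\[
 40\cdot2^L\sum_{i\le n}\sum_{\ell=1}^{d-1}\sqrt{\frac{T\lambda_{i,d}}{\lambda_{i,\ell}}}
 \le40L^22^L\sum_{i\ge1}(m^2+i)^{-3/2}\le\frac{80L^22^L}{m}.
\]
The total is therefore at most
\[
 \frac{2^{4L}}{n^2}+\frac{80L^22^L}{m}+(2q)^Le^{-L^2},
\]
which is at most $1/L$ for large $L$ because $n\ge m\ge L^{4L}$.
Finally, $z$ is independent of the clocks given $t$, so we may replace $g_v$ by $U^v(z)$ on the left.
\end{proof}

We now introduce two typical events.
For a node $v$ of depth at most $L-2$, let
\[
 S_v=\sum_{v':\,\pa(v')=v}(2B_{v'}-1).
\]
Let $\mathcal E$ be the event that $|S_v|\le L^3/2$ for all such $v$.
Let $\mathcal F$ be the event that every leaf has between $n/(2q^L)$ and $2n/q^L$ agents and that no agent misreads any clock.
Appendix~\ref{app:events} proves the following bounds.

\begin{lemma}\label{lem:events}
$\PP[\mathcal E^c]\le2^{-L}L^{-2}$ and $\PP[\mathcal F^c]\le1/L$.
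\end{lemma}

For $0\le d\le L-1$, define the weighted spending at depth $d$ and the weighted spending at or below depth $d$ by
\[
 X_d=\sum_{v\in V_d}\Pi_v\,z_v,\qquad Y_d=\sum_{v\in V_d}\Pi_v\,z(D_v).
\]
The weights concentrate on the states in which an item is in demand.
The next lemma says that, up to a constant, the mechanism has to cover all of these demands from a single budget, although they arise in different states.

\begin{lemma}\label{lem:budget}
$\sum_{d=0}^{L-2}\EE[X_d]\le6$, and $\EE[Y_d]\le3$ for every $0\le d\le L-1$.
\end{lemma}

\begin{proof}
The set $D_v$ is the disjoint union of $\{v\}$ and the subtrees of the children of $v$.
Hence $\sum_{v\in V_d}\Pi_{\pa(v)}z(D_v)=Y_{d-1}-X_{d-1}$, and
\[
 \sum_{v\in V_d}(\Pi_v-\Pi_{\pa(v)})\,U^v(z)=Y_d-Y_{d-1}+X_{d-1}+\sum_{v\in V_{d-1}}sS_v\,\Pi_v\,z_v .
\]
On $\mathcal E$ we have $|sS_v|\le1/2$, so the last sum is at least $-X_{d-1}/2$.
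It is always at least $-L2^L$, because $|sS_v|\le sq=L$ and $X_{d-1}\le2^L$.
Lemmas~\ref{lem:ic} and~\ref{lem:events} now give
\[
 \EE[Y_d]+\tfrac12\EE[X_{d-1}]\le\EE[Y_{d-1}]+\frac2L\qquad(1\le d\le L-1).
\]
Since $Y_0\le1$, summing yields $\EE[Y_d]+\frac12\sum_{\ell=0}^{d-1}\EE[X_\ell]\le3$ for every $d\le L-1$.
Both claims follow.
\end{proof}

\subsection{Distance from the Core}\label{sec:core}

The core requires substantial weighted spending at every depth.

\begin{lemma}\label{lem:core}
Suppose that $\mathcal E\cap\mathcal F$ holds and that $z$ is in the $(\rho,m^{-2})$-core.
Then, for every $0\le d\le L-2$,
\[
 X_d+\frac8L\,Y_d\ge\frac1{64\rho}.
\]
\end{lemma}

\begin{proof}
Let $v\in V_d$ have $\Pi_v>0$.
On $\mathcal E$, the number of children $v'$ of $v$ with $B_{v'}=0$ is $(q-S_v)/2\ge q/4$.
At most $q/8$ children have $z(D_{v'})>8z(D_v)/q$.
So at least $q/8$ children satisfy both $B_{v'}=0$ and $z(D_{v'})\le8z(D_v)/q$.
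Let $A$ be the set of agents who live under these children.
On $\mathcal F$,
\[
 \frac{|A|}{n}\ge\frac q8\cdot\frac{q^{L-d-1}}{2q^L}=\frac{q^{-d}}{16}.
\]
All clocks on the path to $v$ have expired, and nobody misreads a clock.
The home of each $i\in A$ is therefore the child of $v$ under which she lives.
She values item $v$ at $s$, and $U_i(z)\le sz_v+8z(D_v)/q$.
Applying \eqref{eq:claim} to $A$ and item $v$ gives
\[
 \frac{s\,q^{-d}}{16}\le\rho\Bigl(s\,z_v+\frac{8z(D_v)}q\Bigr)+m^{-2}.
\]
Since $m^{-2}\le q^{-2L}\le sq^{-d}/32$ and $sq=L$, this implies
\begin{equation}\label{eq:local}
 z_v+\frac8L\,z(D_v)\ge\frac{q^{-d}}{32\rho}.
\end{equation}
On $\mathcal E$, the children of any node $v$ of depth at most $L-2$ have total weight $\Pi_v(q+S_v)\ge\Pi_v\,q\,(1-\frac1{2L})$.
By induction, $\sum_{v\in V_d}\Pi_v\ge q^d(1-\frac1{2L})^d\ge q^d/2$.
Multiplying \eqref{eq:local} by $\Pi_v$ and summing over $V_d$ proves the lemma.
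\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $L_0$ such that the following holds for all integers $L\ge L_0$, $m\ge2L^{4L}$, and $n\ge m^2$, and all $\rho\ge1$.
For the tree population, in every $n^{-3L}$-equilibrium of every mechanism, and in particular in every Bayes--Nash equilibrium,
\[
 \PP\bigl[z\text{ is in the }(\rho,m^{-2})\text{-core}\bigr]\le\frac{2000\,\rho}{L}.
\]
For a given large $m$, the largest admissible $L$ is $\Theta(\log m/\log\log m)$.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the event in question.
All $X_d$ and $Y_d$ are nonnegative, so Lemmas~\ref{lem:core} and~\ref{lem:budget} give
\[
 \frac{L-1}{64\rho}\,\PP[\mathcal C\cap\mathcal E\cap\mathcal F]
 \le\sum_{d=0}^{L-2}\EE\Bigl[X_d+\frac8LY_d\Bigr]\le6+24 .
\]
By Lemma~\ref{lem:events}, $\PP[\mathcal C]\le1920\rho/(L-1)+2/L$.
This is at most $2000\rho/L$ for large $L$.
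\end{proof}

If the prior is allowed to depend on $n$, it can be given two further properties.

First, it can be made symmetric by replacing $m^2+i$ with $n$ in Algorithm~\ref{alg:type}.
The proofs use only that the integers $r_i=m^2+i$ satisfy $1\le r_i\le2n$ and $\sum_{i\le n}r_i^{-3/2}\le2/m$.
The choice $r_i=n$ satisfies these conditions too.

Second, the types can be made distinct, strictly positive utility vectors.
An agent then knows nothing beyond her own utility, which is strictly increasing, as assumed in~\cite{ksz}.
To do this, replace the vector $u$ of each type by $(1-\eta)u+\eta\one$, with a different $\eta\in(0,n^{-3L}/4]$ for each type.
The smallest coordinate of the new vector is $\eta$, so it identifies the type.
Utilities move by at most $n^{-3L}/4$.
Hence an $(n^{-3L}/2)$-equilibrium for the new utilities is an $n^{-3L}$-equilibrium for the old ones.
For $\rho\le L$, the new $(\rho,m^{-2}/2)$-core is contained in the old $(\rho,m^{-2})$-core, and for $\rho>L$ the bound is trivial.
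The theorem therefore holds with the equilibrium tolerance and the additive error halved.

\subsection{Approximate Equilibria}

With only one layer of clocks, the rates need not grow with the number of agents.
This gives a bound for much coarser equilibria.

\begin{theorem}\label{thm:two}
Let $m$ be sufficiently large, $n\ge m^2$, and $\rho\ge1$.
For the flat population, in every $\frac1{m^3n}$-equilibrium of every mechanism,
\[
 \PP\bigl[z\text{ is in the }(\rho,m^{-2})\text{-core}\bigr]\le\frac\rho2+O(m^{-1/8}),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
We may assume that $\rho\le2$.
We use the parameters of Section~\ref{sec:flat}, and sums over $j$ run over the districts.
Let $S=\sum_j(wB_j-1)$.
The summands are independent and have variance at most $w^2/4$.
By \eqref{eq:mean}, $\EE|S|\le2qe^{-w}+w\sqrt q/2\le w^5$.

Let $g_j=x_j(t)+s\,x_0(t)\in[0,1]$.
An agent $i$ in district $j$ can overstate her reading by one whenever $b_i=0$.
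She then gains $\Delta_ig_j$, and this quantity is zero when $b_i=1$.
Condition on the agents' districts, apply Lemma~\ref{lem:clock}(a) to each clock, and use \eqref{eq:ic} for each agent.
This gives
\[
 \EE\Bigl[\sum_j(wB_j-1)(z_j+sz_0)\Bigr]\le\frac{\lambda n}{m^3n}+2qe^{-w}\le\frac2w .
\]
Since $s\,\EE|S|\le1/w$ and $\sum_jz_j\le1-z_0$, it follows that
\begin{equation}\label{eq:flat}
 \EE\Bigl[z_0+w\sum_jB_jz_j\Bigr]\le1+\frac3w .
\end{equation}

Call an agent \emph{accurate} if she does not misread her clock.
Let $\mathcal H$ be the event that $|S|\le q/w$ and that every district has at least $(1-2/w)n/q$ accurate agents.
By Markov's inequality, $\PP[|S|>q/w]\le w^{-2}$.
By a Chernoff bound and $n\ge w^{16}$, the probability that some district has fewer than $(1-1/w)n/q$ agents is at most $qe^{-w^6/2}$.
By Lemma~\ref{lem:clock}(c), each agent misreads with probability at most $8w^{-10}$.
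So more than $n/(wq)$ agents misread with probability at most $8/w$.
Hence $\PP[\mathcal H^c]=O(1/w)$.

Suppose that $\mathcal H$ holds and that $z$ is in the $(\rho,m^{-2})$-core.
If $B_j=1$, apply \eqref{eq:claim} to item $j$ and the accurate agents of district $j$.
Since $m^{-2}\le1/(wq)$, we get $z_j\ge(1-3/w)/(\rho q)$.
Also, $w\sum_jB_j=q+S\ge(1-1/w)q$.
Therefore
\[
 w\sum_jB_jz_j\ge\frac{1-4/w}{\rho}.
\]
At most $2q/w$ districts have $B_j=1$, and at most $q/w$ have $z_j>w/q$.
The accurate agents of the remaining districts form at least a $1-5/w$ fraction of the electorate.
Applying \eqref{eq:claim} to them and item $0$ gives $(1-5/w)s\le\rho(sz_0+w/q)+m^{-2}$.
Since $m^{-2}\le s/w$ and $w/(qs)=1/w$,
\[
 z_0\ge\frac{1-6/w}{\rho}-\frac1w\ge\frac{1-8/w}{\rho}.
\]
The nonnegative random variable in \eqref{eq:flat} is thus at least $(2-12/w)/\rho$.
The probability in the theorem is at most
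\[
 \rho\,\frac{1+3/w}{2-12/w}+\PP[\mathcal H^c]=\frac\rho2+O(1/w).\qedhere
\]
\end{proof}

\section{Tightness}\label{sec:tight}

We first show that the best equilibrium factor for the tree population is $\Theta(L)$.
A mechanism attains it without consulting the agents.

\begin{proposition}\label{prop:fixed}
In the setting of Theorem~\ref{thm:main}, let $z^\circ_v=q^{-d}/(L+1)$ for $v\in V_d$ and $0\le d\le L$.
With probability at least $1-1/L$, the allocation $z^\circ$ is in the $(4(L+1),0)$-core.
\end{proposition}

\begin{proof}
The entries of $z^\circ$ sum to one.
We verify \eqref{eq:pf} on $\mathcal F$.
Fix a node $j\in V_d$.
The agents who value $j$ at $s$ live under $j$, so there are at most $2nq^{-d}$ of them.
Each has $u_{ij}/U_i(z^\circ)\le1/z^\circ_j$.
They contribute at most $2(L+1)$ to the left side of \eqref{eq:pf}.

The agents who value $j$ at $1$ have their homes on the path to $j$.
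Since nobody misreads a clock, they all have the same home, say $v\in V_\ell$.
There are at most $2nq^{-\ell}$ of them, and each has $U_i(z^\circ)\ge z_v^\circ$.
They also contribute at most $2(L+1)$.
\end{proof}

We next examine the assumptions of Theorem~\ref{thm:two}.
Fix a set $\mathcal U$ of $K$ nonzero utility vectors, no two of which are proportional.
Both populations of Section~\ref{sec:construction} take their utilities from such a set.
Algorithm~\ref{alg:round} rounds the vote shares to a shifted grid, maximizes Nash welfare, and adds a small strictly truthful component.
Both ingredients are known: shifted rounding follows Goldberg and Hartline~\cite{gh}, and adding a strictly truthful component follows~\cite{nst}.

\begin{algorithm}[ht]
\SetKwInput{Params}{Parameters}
\Params{mesh $\kappa\in(0,1)$, offset $\theta\in[0,1)$}
Collect reports $\hat u_1,\dots,\hat u_n\in\mathcal U$, and let $\mu_a$ be the fraction equal to $a\in\mathcal U$\;
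$\bar\mu_a\gets$ the least point of the grid $\kappa(\theta+\ZZ)$ that exceeds $\mu_a$, for each $a\in\mathcal U$\;
$y\gets$ a maximizer of $\sum_a\bar\mu_a\log(a^Ty)$ over $\mathcal Z$, chosen as a function of $\bar\mu$\;
Output $\displaystyle z=(1-\kappa)\,y+\frac{\kappa}{n\sqrt m}\sum_i\frac{\hat u_i}{\|\hat u_i\|_2}$\;
\caption{Rounded Nash welfare}\label{alg:round}
\end{algorithm}

\begin{proposition}\label{prop:round}
The output of Algorithm~\ref{alg:round} is always in the $\bigl(\frac{1+K\kappa}{1-\kappa},0\bigr)$-core of the reported utilities.
If the true utilities lie in $\mathcal U$, the following also hold.
\begin{enumerate}
\item[(a)] If $\theta$ is uniformly random and secret, then no agent can gain more than $2/(\kappa n)$ in expectation by lying, whatever the others report.
\item[(b)] Consider a symmetric population with finitely many states.
For all but finitely many fixed offsets $\theta$, honest reporting is an exact Bayes--Nash equilibrium for all sufficiently large $n$.
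\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:round}.
If agents overlook gains of $\epsilon=\omega(1/n)$, part (a) with $\kappa=2/(\epsilon n)$ gives an $\epsilon$-equilibrium with core factor $1+o(1)$.
If they overlook only $o(1/n)$, Theorem~\ref{thm:two} rules this out for the flat population with large fixed $m$.
The threshold is therefore of order $1/n$.
Part (b) shows that a symmetric population needs infinitely many states to support Theorem~\ref{thm:two}.

\section{Related Works}\label{sec:related}

\textbf{Approximately truthful core allocation}
is the line of work closest to our question~\cite{fgm,ksz}.
Aziz, Lederer, and Vollen~\cite{alv} show that a lie can at most double an agent's utility under the Nash welfare rule.
Strategy-proofness in the large~\cite{ab} requires the expected gain from lying to vanish under i.i.d.\ beliefs.
These guarantees limit the gain from a single deviation.
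We instead bound the fairness of the outcome after all agents have responded.

\textbf{Dominant-strategy mechanisms}
without money are restricted by the theorems of Gibbard~\cite{gibbard} and Hylland~\cite{hylland}.
For approval ballots, Brandl et al.~\cite{bbps} show that strategyproofness, efficiency, and minimal fairness are incompatible.
Ebadian et al.~\cite{ekps} study rules that receive rankings.
They prove that the strategyproof harmonic rule satisfies \eqref{eq:pf} with $\rho=O(\sqrt{m\log m})$, and that every strategyproof ranking-based rule needs $\rho=\Omega(\sqrt m)$ in \eqref{eq:pf}.
These lower bounds do not apply to Bayesian mechanisms.

\textbf{Bayesian provision of public goods}
has mostly been studied with money.
Rob~\cite{rob} and Mailath and Postlewaite~\cite{mp90} show that independent types and voluntary participation prevent efficient provision in large economies.
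The reason is that few agents can be pivotal; see also~\cite{as}.
Our flat population adapts this argument to districts, with core constraints in place of participation constraints.
Correlation can overturn such results~\cite{cm,pesendorfer}, and Proposition~\ref{prop:round}(b) is an instance of the informational smallness studied by McLean and Postlewaite~\cite{mp02}.
Neeman~\cite{neeman} recovers an impossibility for a public good with correlated types when beliefs do not determine preferences.
Our setting has neither transfers nor participation constraints, and the unbounded factor comes from the recursion over many items.

\textbf{Local deviations and integration by parts}
are a classical way to combine incentive constraints~\cite{myerson}.
Brooks and Du~\cite{bd} use exponentially distributed signals and local deviations to construct worst-case information structures for auctions.
Lemma~\ref{lem:clock}(a) can also be viewed as a Poisson version of the fingerprinting lemma from differential privacy~\cite{dssuv}.
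Nearly precise private signals of a common state are familiar from global games~\cite{cvd}.

\textbf{Fair equilibria with additional instruments}
are known to exist.
With a private good and complete information, Walker~\cite{walker} implements Lindahl allocations in Nash equilibrium.
Without money, Onyeze et al.~\cite{olbt} obtain approximate equilibria in the $O(\log n)$-approximate core when allocation is repeated and agents can be excluded.
Our bounds concern a single allocation from which nobody can be excluded.

\section{Conclusion}

A large electorate makes each lie nearly worthless, but it does not make equilibrium outcomes fair.
For a worst-case prior, every equilibrium of every mechanism without payments or exclusion misses the core by a factor of $\Omega(\log m/\log\log m)$ with probability at least $1/2$, for all $n\ge m^2$.
For large $m$, an asymptotic core guarantee that holds for all priors requires agents to overlook gains of order at least $1/n$.

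Three questions remain open.
The first is whether every prior admits an equilibrium with a factor polylogarithmic in $m$.
The second is whether the unbounded loss persists for $o(1/n)$-equilibria.
The third is whether it persists for approval utilities, since our populations use the three values $0$, $s$, and $1$.

\begin{thebibliography}{99}
\small
\bibitem{as} N.~Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory} 92, 2000.
\bibitem{ab} E.~Azevedo and E.~Budish. Strategy-proofness in the large. \emph{Review of Economic Studies} 86, 2019.
\bibitem{alv} H.~Aziz, P.~Lederer, and J.~Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736, 2026.
\bibitem{bbps} F.~Brandl, F.~Brandt, D.~Peters, and C.~Stricker. Distribution rules under dichotomous preferences: Two out of three ain't bad. \emph{EC}, 2021.
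\bibitem{bd} B.~Brooks and S.~Du. Optimal auction design with common values: An informationally robust approach. \emph{Econometrica} 89, 2021.
\bibitem{cvd} H.~Carlsson and E.~van Damme. Global games and equilibrium selection. \emph{Econometrica} 61, 1993.
\bibitem{cm} J.~Cr\'emer and R.~McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56, 1988.
\bibitem{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem{ekps} S.~Ebadian, A.~Kahng, D.~Peters, and N.~Shah. Optimized distortion and proportional fairness in voting. \emph{ACM Transactions on Economics and Computation}, 2024. arXiv:2205.15760.
\bibitem{fgm} B.~Fain, A.~Goel, and K.~Munagala. The core of the participatory budgeting problem. \emph{WINE}, 2016. arXiv:1610.03474.
\bibitem{fms} B.~Fain, K.~Munagala, and N.~Shah. Fair allocation of indivisible public goods. \emph{EC}, 2018.
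\bibitem{foley} D.~Foley. Lindahl's solution and the core of an economy with public goods. \emph{Econometrica} 38, 1970.
\bibitem{gibbard} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica} 45, 1977.
\bibitem{gh} A.~Goldberg and J.~Hartline. Competitiveness via consensus. \emph{SODA}, 2003.
\bibitem{hylland} A.~Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, University of Oslo, 1980.
\bibitem{ksz} P.~Kananian, A.~Sujanani, and S.~M.~Zahedi. Asymptotically fair and truthful allocation of public goods. arXiv preprint, 2024.
\bibitem{mp90} G.~Mailath and A.~Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies} 57, 1990.
\bibitem{mp02} R.~McLean and A.~Postlewaite. Informational size and incentive compatibility. \emph{Econometrica} 70, 2002.
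\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{myerson} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.
\bibitem{neeman} Z.~Neeman. The relevance of private information in mechanism design. \emph{Journal of Economic Theory} 117, 2004.
\bibitem{nst} K.~Nissim, R.~Smorodinsky, and M.~Tennenholtz. Approximately optimal mechanism design via differential privacy. \emph{ITCS}, 2012.
\bibitem{olbt} C.~Onyeze, D.~X.~Lin, S.~Banerjee, and \'E.~Tardos. Dynamic allocation of public goods with approximate core equilibria. arXiv:2511.04817, 2025.
\bibitem{pesendorfer} M.~Pesendorfer. Pollution claim settlements under correlated information. \emph{Journal of Economic Theory} 79, 1998.
\bibitem{rob} R.~Rob. Pollution claim settlements under private information. \emph{Journal of Economic Theory} 47, 1989.
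\bibitem{walker} M.~Walker. A simple incentive compatible scheme for attaining Lindahl allocations. \emph{Econometrica} 49, 1981.
\end{thebibliography}

\appendix

\section{Notations}\label{app:notation}

\begin{center}
\small
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$n$, $m$ & Numbers of agents and items\\
$z$, $x(t)$ & Realized allocation, and its expectation at the type profile $t$\\
$\rho$, $\delta$ & Multiplicative and additive errors in the core\\
$\epsilon$ & Gain that agents overlook in equilibrium\\
$\tau$, $T$, $B$ & A clock, its threshold, and its expiry indicator\\
$w$ & Clock parameter; a clock expires with probability about $1/w$\\
$\lambda$, $N$, $h$, $b$ & An agent's rate, count, reading, and perceived expiry\\
$q$, $s$ & Number of districts that share an item, and its value to them\\
$L$, $V_d$, $D_v$ & Depth of the tree, nodes at depth $d$, and subtree of $v$\\
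$U^v$, $\Pi_v$ & Utility of an agent with home $v$, and weight of $v$\\
$X_d$, $Y_d$ & Weighted spending at depth $d$, and at or below depth $d$\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:clock}}\label{app:clock}

\begin{proof}
(a) Let $G(\tau)=\EE[g(N)\mid\tau]\in[0,1]$.
The Poisson probabilities $\pi_k(y)=e^{-y}y^k/k!$ satisfy $\pi_k'=\pi_{k-1}-\pi_k$, where $\pi_{-1}=0$.
Hence $G'(\tau)=\sum_i\lambda_i\EE[\Delta_ig(N)\mid\tau]$, which is bounded.
Integrating by parts and using $p'=(1-wB)p$, we get
\[
 \sum_i\lambda_i\EE[\Delta_ig(N)]=\int_0^\infty p\,G'
 =-p(0)G(0)+\EE[(wB-1)\,g(N)].
\]
The claim follows from $p(0)G(0)\le2e^{-T}$.

(b) For $\tau>0$, the identity $\pi_{k-1}(y)=\pi_k(y)\,k/y$ gives
\[
 \EE[\Delta_ig(N)\mid\tau]=\EE\Bigl[g(N)\Bigl(\frac{N_i}{\lambda_i\tau}-1\Bigr)\Bigm|\tau\Bigr].
\]
By the Cauchy--Schwarz inequality, this is at most $(\lambda_i\tau)^{-1/2}$ in absolute value.
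Since $p\le2$, we have $\EE[\tau^{-1/2}]\le\int_0^12\tau^{-1/2}\,d\tau+1=5$.

(c) If $b_i\ne B$, then $|N_i-\lambda_i\tau|\ge\lambda_i|\tau-T|$.
By Chebyshev's inequality, this has conditional probability at most $\min\{1,\tau/(\lambda_i(\tau-T)^2)\}$.
From $p(\tau)\le2e^{-|\tau-T|}$ and $T\ge1$, we have $p(\tau)\le2$ and $\tau p(\tau)\le2T$.
Therefore
\[
 \PP[b_i\ne B]\le2\int_{-\infty}^\infty\min\Bigl\{1,\frac{T}{\lambda_iy^2}\Bigr\}\,dy=8\sqrt{T/\lambda_i}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:events}}\label{app:events}

\begin{proof}
Each $S_v$ is a sum of $q=L^4$ independent variables with values in $\{-1,1\}$.
By \eqref{eq:mean}, $0\le\EE[S_v]\le2qe^{-L^2}\le L^3/4$.
Hoeffding's inequality gives
\[
 \PP\bigl[|S_v|>L^3/2\bigr]\le2\exp\Bigl(-\frac{(L^3/4)^2}{2q}\Bigr)=2e^{-L^2/32}.
\]
There are at most $q^L=e^{4L\log L}$ nodes of depth at most $L-2$.
For large $L$, a union bound gives $\PP[\mathcal E^c]\le2^{-L}L^{-2}$.

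The number of agents at a leaf is binomial with mean $n/q^L\ge q^L$.
By Chernoff bounds, the probability that some leaf violates the condition in $\mathcal F$ is at most $2q^Le^{-q^L/8}$.
By Lemma~\ref{lem:clock}(c) and $\lambda_{i,d}\ge(m^2+i)^3$, the probability that some agent misreads some clock is at most
\[
 \sum_{i\le n}8L\sqrt T\,(m^2+i)^{-3/2}\le\frac{16L^2}{m}.
\]
For large $L$, these two bounds sum to at most $1/L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}

\begin{proof}
The output is feasible because $\|a\|_1\le\sqrt m\,\|a\|_2$ for every $a$.
All $\bar\mu_a$ are positive, so $a^Ty>0$ for every $a\in\mathcal U$.
The first-order condition at $y$ in the direction of item $j$ is
\[
 \sum_a\bar\mu_a\,\frac{a_j}{a^Ty}\le\sum_a\bar\mu_a\le1+K\kappa .
\]
Since $\mu_a\le\bar\mu_a$ and $z\ge(1-\kappa)y$, condition \eqref{eq:pf} holds for the reported utilities with $\rho=(1+K\kappa)/(1-\kappa)$.

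Suppose that an agent with utility vector $a$ reports $a'\ne a$.
In the second term of the output, she loses
\[
 \frac{\kappa}{n\sqrt m}\Bigl(\|a\|_2-\frac{a^Ta'}{\|a'\|_2}\Bigr)\ge\frac\gamma n,
\]
where $\gamma>0$ depends only on $\mathcal U$ and $\kappa$.
This uses the Cauchy--Schwarz inequality, which is strict because $a$ and $a'$ are not proportional.
In the first term, she gains at most $1$, and only if her lie changes $\bar\mu$.

(a) The lie moves two coordinates of $\mu$ by $1/n$ each.
For a uniform offset, each of the two rounded values changes with probability at most $1/(\kappa n)$.

(b) For each state $\sigma$, let $\mu^\sigma_a$ be the conditional probability that an agent's utility vector is $a$.
Exclude the finitely many offsets for which some $\mu_a^\sigma$ is a grid point.
For any other offset, these finitely many numbers have positive distance from the grid.
Condition on the deviating agent's type and on the state.
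The other reports are then i.i.d.\ with distribution $\mu^\sigma$.
By Hoeffding's inequality, her report affects $\bar\mu$ with probability $e^{-\Omega(n)}$, uniformly over types and states.
For large $n$, this is less than $\gamma/n$, so every lie lowers her expected utility.
\end{proof}

\end{document}
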